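# The Optimal Truncation Order of Signature-based Logistic Regression for Long Functional Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Wearable sensors produce long multi-dimensional records made of many similar cycles. Such records are often classified by logistic regression on a truncated path signature and scalar covariates. We determine how the truncation order must grow with the length of the record. Consider $T$ independent strides whose displacement is nondegenerate and has the same mean in both classes. Up to logarithmic factors, the best population risk at order $p$ has a transition at
$$p=T^{(k-2)/(2k-2)},$$
where $k$ is an explicit algebraic invariant of the two stride laws. Above this order the risk tends to zero. Below it the signature asymptotically adds nothing to the scalar covariates, whatever its coefficients, even when one stride reveals the class. The only possible exponents are therefore $0,\frac14,\frac13,\frac38,\dots$ and $\frac12$. For arbitrary processes with bounded variation per unit time, we show that $\sqrt T$ is the sharp universal search bound. We also prove a trade-off between order and windowing, in which $W$ windows replace $p$ by $p\sqrt W$. The lower bounds rest on an $L^1$ inequality of Markov type for signatures of random paths.

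## 1 Introduction

A sensor worn for a few minutes records hundreds of steps or heartbeats. The resulting function is long, while the features that separate two groups of subjects may be short, such as a tremor or an asymmetric step. Gait analysis is typical. The record is a succession of strides on a wandering baseline, and it comes with scalar covariates such as age and weight.

Zeng and Jiang (2025) classify functional data of this kind with the semi-parametric model
$$\operatorname{Logit}\mathbb P(y=1\mid X,z)=F(X)+z^\top\gamma,\qquad F(X)\approx S_p(\widetilde X)^\top\beta. \tag{1}$$
Here $S_p(\widetilde X)$ is the signature of the $d$-dimensional time-augmented path, truncated at order $p$. It has about $d^p$ coordinates, so the size of $p$ decides whether the method is usable. They ask whether an optimal order exists and whether it can be sought in a finite range. Following Fermanian (2022), they select it by penalized empirical risk minimization, in a range of size $O(\log n)$ for $n$ subjects.

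The available theory does not say which order a record of given length requires. In those two papers the optimal order is an unknown of the problem. Horvath et al. (2026) prove sharp approximation rates for smooth functionals of diffusions, and consistency of signature logistic regression. Abi Jaber et al. (2026) bound truncation and discretisation errors under growth conditions on the coefficients. Both fix the horizon. Limit theorems for signatures (Breuillard et al., 2009; Kifer, 2023) and for subword counts (Even-Zohar et al., 2020) let the length grow but fix the order. Expected signatures determine laws under growth conditions (Chevyrev and Lyons, 2016), but a difference of expectations may be negligible against the fluctuations. Empirically, Fermanian (2021) found that cutting a path into windows helps for long streams, and windows have become a standard device (Morrill et al., 2020).

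We let the order and the length grow together, and obtain four results.

(i) **The optimal order.** For two stride laws as in the abstract, we identify the exact exponent of the order at which model (1) begins to work (Theorem 3.3). A difference in skewness costs order $T^{1/4}$. A tremor, or a difference in kurtosis, costs order $T^{1/3}$.

(ii) **Indistinguishability.** Below that order, the two class means of every signature functional differ by a vanishing fraction of its $L^1$ norm (Theorem 3.1). The classes may be mutually singular, and the coefficients are unrestricted.

(iii) **A sharp search bound.** Any order large compared with $\sqrt T$ attains the oracle risk, without independence or stationarity. No smaller scale does so in general (Theorem 3.2).

(iv) **Order versus windows.** For a class of problems that includes the examples in (i), doubling the order is worth quadrupling the number of windows, up to logarithms (Theorem 3.5).

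Several ingredients are borrowed. Symmetrization followed by Markov's inequality is the method of Nisan and Szegedy (1994). The same square-root scale appears in the reconstruction of words from subword counts (Krasikov and Roditty, 1997). The duality between polynomial approximation and moment matching is used as in Bogdanov et al. (2016). Products of the form $\prod(1+i\tau\phi_j)$ go back to Salem and Zygmund (1947).

Section 2 fixes notation and Section 3 states the results. Section 4 gives examples and Section 5 discusses the scope of the theory. Complete proofs are in the appendices.

## 2 A Brief Overview of Path Signatures

**Definition.** Let $X:[0,T]\to\mathbb R^{d-1}$, $d\ge2$, be continuous and of bounded variation. Put $\widetilde X=(t,X)$, with coordinates numbered $0,\dots,d-1$. For a word $w=i_1\cdots i_m$ of length $|w|=m$, set
$$S^w=\int_{0<t_1<\dots<t_m<T}d\widetilde X^{i_1}_{t_1}\cdots d\widetilde X^{i_m}_{t_m}.$$
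We identify $w$ with the monomial $e_{i_1}\cdots e_{i_m}$ in noncommuting letters. The signature is the formal series $S=\sum_wS^ww$. For a real or complex series $a$, write $\langle\beta,a\rangle=\sum_w\beta_wa_w$.

The space $\mathcal F_{p,T}$ of *functionals of order $p$* consists of all $f=\langle\beta,S\rangle$ with $\beta$ real and supported on words of length at most $p$. It is unchanged by invertible linear transformations of $\widetilde X$, including the normalization of time to $[0,1]$.

**Key Properties.** The first three properties are classical (Friz and Victoir, 2010).

- **Concatenation.** The signature of a concatenation is the product of the signatures.

- **Shuffle identity.** The product $S^vS^w$ is the sum of $S^u$ over all interleavings $u$ of $v$ and $w$, with multiplicity. Orders therefore add under multiplication.

- **Size.** We have $|S^w|\le\|\widetilde X\|_{\rm TV}^{|w|}/|w|!$.

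- **Weight.** The weight $\operatorname{wt}(w)$ counts the time letter $e_0$ twice and every other letter once. The weight of a series is the least weight of a word occurring in it, with $\operatorname{wt}(0)=\infty$. The norms
$$\|a\|_\rho=\sum_w|a_w|\rho^{\operatorname{wt}(w)}$$
are submultiplicative. If $\rho\le\rho'$, then $\|a\|_\rho\le(\rho/\rho')^{\operatorname{wt}(a)}\|a\|_{\rho'}$.

- **Duration.** Let $\partial$ be the derivation with $\partial e_0=1$ and $\partial e_i=0$ for $i\ge1$. We say that $a$ has *duration* $u$ if $\partial a=ua$. Durations add under multiplication and change sign under inversion. By the shuffle identity for $S^wS^0$, the signature of a path on $[0,u]$ has duration $u$.

## 3 The Methodology

### 3.1 The Model

The process $X$ is defined on $[0,\infty)$ and observed on $[0,T]$, where $T$ is an integer. Its $j$th *stride* is
$$x_j(t)=X(j-1+t)-X(j-1),\qquad 0\le t\le1.$$
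Write $\mathbb E_0$ and $\mathbb E_1$ for expectation within the two classes. We use the following assumptions.

(A.1) $X$ is continuous, $X(0)=0$, and all strides have total variation at most a constant $C_X$. The covariate $z$ is bounded, and $0<\mathbb P(y=1)<1$.

(A.2) Given $y$, the strides are i.i.d. with law $\mu_y$ and independent of $z$, and $\mu_0\ne\mu_1$. The logistic regression of $y$ on $(1,z)$ has a population minimizer $\eta_0$.

(A.3) The displacement $\xi=x_1(1)$ has the same mean in both classes, and nonsingular covariance in class $0$.

**Remark.** The shape of a stride, and the dependence within it, are arbitrary. The covariate $z$ may be absent. If the mean displacements differ, order one already drives the risk to zero. Under (A.3), a linear change of $\widetilde X$ gives $\mathbb E_y\xi=0$ and $\mathbb E_0\xi\xi^\top=I$, and we always make this change.

The risk of a score $\eta$ is $\mathcal R(\eta)=\mathbb E[-y\eta+\log(1+e^\eta)]$. We study
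$$L_T(p)=\inf\{\mathcal R(f+z^\top\gamma):\ f\in\mathcal F_{p,T},\ \gamma\text{ arbitrary}\}.$$
Thus $L(0):=L_T(0)$ is the risk of the scalar covariates alone. The oracle risk $\mathcal R_T^*$ is the same infimum over all bounded measurable functions $f$ of $X|_{[0,T]}$.

Limits are taken as $T\to\infty$, with $p=p(T)\ge1$. Constants $c,C>0$ may depend on the data distribution and on the fixed $k$ and $U$ below, but not on $T$, $p$ or $f$.

### 3.2 Indistinguishability at Low Order

Let $A_y$ be the expected signature of one stride in class $y$, so that $\mathbb E_yS=A_y^T$. Let $\mathcal U$ be the group of real series that have constant term $1$, duration zero, and finite norm $\|\cdot\|_\rho$ for some $\rho>0$.

**Theorem 3.1 (Indistinguishability).** *Assume (A.1)–(A.3). Let $k\ge3$ be an integer, and let $U\in\mathcal U$ satisfy $\operatorname{wt}(U^{-1}A_1U-A_0)\ge k$. Put*
$$\sigma=(\log T)^{2k-1}\,p^{k-1}\,T^{1-k/2}.$$
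*If $T\ge C$ and $\sigma\le1$, then*
$$|\mathbb E_1f-\mathbb E_0f|\le C\Big(\sigma+\frac p{\sqrt T}\Big)\,\mathbb E_0|f|\qquad\text{for all }f\in\mathcal F_{p,T}. \tag{2}$$
*The term $p/\sqrt T$ can be omitted if $U=1$.*

**Remark.** Let $\varepsilon$ be the factor multiplying $\mathbb E_0|f|$, and suppose $\varepsilon<1$. By the Hahn–Banach theorem, class $0$ can be reweighted by a density in $[1-\varepsilon,1+\varepsilon]$ so that its expected signature agrees exactly with that of class $1$ up to order $p$. The $L^1$ norm is the one needed for logistic regression, because the loss grows only linearly.

**Proof Sketch of Theorem 3.1.** We insert strides into the record and delete as many others at random. The outcome is polynomial in the insertion rate, which gives a Markov inequality for many simultaneous insertions. Next we interpolate between the two classes with a complex parameter. For imaginary values, the interpolation is reproduced by reweighting blocks of class $0$, at a cost that is quadratic in each block. Optimizing the block length gives growth of order $2/k<1$ on the imaginary axis. The maximum principle carries this bound to the real axis.

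### 3.3 Finite Search Bound

**Theorem 3.2 (Universal Search Bound).**

1. *Under (A.1) alone, $L_T(p)-\mathcal R_T^*\to0$ whenever $p/\sqrt T\to\infty$.*
2. *There is a distribution satisfying (A.1)–(A.3) for which $\mathcal R_T^*=0$ for all $T$, and $L_T(p)\to\log2$ whenever $p/\sqrt T\to0$.*

### 3.4 The Optimal Truncation Order

Define the *separation index* of the two classes, and its exponent, by
$$k=\sup_{U\in\mathcal U}\operatorname{wt}(U^{-1}A_1U-A_0)\in\{2,3,\dots,\infty\},\qquad \alpha=\frac{k-2}{2k-2}. \tag{3}$$
For $k=\infty$ put $\alpha=1/2$.

Conjugation is factored out because $(UA_0U^{-1})^T=UA_0^TU^{-1}$. A difference of that form stays at the two ends of the record and does not accumulate. Lemma C.1 computes $k$ by linear algebra, one weight at a time.

**Theorem 3.3 (Optimal Truncation Order).** *Assume (A.1)–(A.3), and define $k$ and $\alpha$ by (3).*

1. *If $p/(T^\alpha\sqrt{\log T}+\log T)\to\infty$, then $L_T(p)\to0$.*
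2. *If $3\le k<\infty$ and $p=o(T^\alpha/\log^{5/2}T)$, then $L_T(p)\to L(0)$. Moreover, any scores of order $p$ with risk at most $L(0)+o(1)$ converge in probability to $\eta_0$.*
3. *If $k=\infty$, the conclusions of part 2 hold whenever $p\le T^{1/2-\delta}$ for a fixed $\delta>0$.*

**Remark.** The exponent has a simple heuristic reading. Order $p$ resolves the time scale $h=T/p^2$. On a block of that length the classes differ by about $h^{1-k/2}$, and there are $p^2$ blocks. The signal-to-noise ratio is then $p\,h^{1-k/2}$, which equals one at $p=T^\alpha$.

**Proof Sketch of Theorem 3.3.** Parts 2 and 3 follow from (2) and convexity of the loss. For part 1 with finite $k$, the leading term that conjugation cannot remove is detected by a triangular linear system driven by the path. The memory kernels of this system are exponentials, which we replace by polynomials. The case $k=\infty$ follows from Theorem 3.2.

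The rule of Zeng and Jiang selects the order $\widehat p$ that minimizes
$$\widehat L_n(p)+C_{\rm pen}\sqrt{s_d(p)e^q}\;n^{-\varrho}.$$
Here $\widehat L_n(p)$ is the minimal empirical risk over an $\ell_1$-ball, $s_d(p)=\sum_{j\le p}d^j$, and $q=\dim z$.

**Corollary 3.4 (Exponential Sample Size).** *Assume (A.1)–(A.3) and $3\le k<\infty$. Fix $C_{\rm pen},\varrho>0$. If $\log n=o(T^\alpha/\log^{5/2}T)$, the fitted score has population risk at least $L(0)-o(1)$, uniformly over training samples.*

Indeed, $0\le\widehat L_n\le\log2$, so comparison with $p=1$ gives $\widehat p\le C\log(2n)$. Theorem 3.3 then applies.

### 3.5 Signatures over Windows

Let $T=WN$, and cut the record into $W$ windows of $N$ strides. Let $L_T(p,W)$ be the infimum of the risk of logistic regression on $z$ and on the order-$p$ signatures of all windows.

**Theorem 3.5 (Order–Window Trade-off).** *Assume (A.1)–(A.3) and $3\le k<\infty$. Suppose that $U=1$ attains the supremum in (3).*

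1. *If $p\ge k$ and $p\sqrt W/(T^\alpha\log T)\to\infty$, then $L_T(p,W)\to0$.*
2. *If $p\sqrt W=o(T^\alpha/\log^{5/2}T)$, then $L_T(p,W)\to L(0)$.*

## 4 Examples

**Scenario 1: Interpolated Random Walks.** Let $x_1(t)=t\xi$. Suppose that the moments of $\xi$ in the two classes first differ at order $j\ge2$. The lowest-weight part of $A_1-A_0$ is
$$(\mathbb E_1\xi^{\otimes j}-\mathbb E_0\xi^{\otimes j})/j!.$$
Lemma C.1 gives $k=j$, attained by $U=1$. Every finite index therefore occurs. Up to logarithms, the thresholds are as follows.

| First difference | $k$ | Order with one window | Windows at order $k$ |
|---|---|---|---|
| Skewness | 3 | $T^{1/4}$ | $T^{1/2}$ |
| Kurtosis | 4 | $T^{1/3}$ | $T^{2/3}$ |
| Fifth moment | 5 | $T^{3/8}$ | $T^{3/4}$ |

For example, symmetric steps $\pm1$ and uniform steps on $[-\sqrt3,\sqrt3]$ give $k=4$. One step identifies the class almost surely, yet model (1) needs order $T^{1/3+o(1)}$.

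**Scenario 2: Tremor on a Wandering Baseline.** Let $d=2$. The stride is $t\xi$ in class $0$ and $t\xi+\theta\sin2\pi t$ in class $1$. Here $\xi$ and $\theta$ are independent, bounded, symmetric and almost surely nonzero. Words of weight at most three have equal expectations in the two classes. The part of $A_1-A_0$ of weight four is
$$\tfrac14\,\mathbb E\theta^2\,\big(e_1^2e_0-2e_1e_0e_1+e_0e_1^2\big).$$
Its symbol in Lemma C.1 is a nonzero multiple of $\lambda_0-2\lambda_1+\lambda_2$, so $k=4$.

If $\xi$ were zero, the third-order coordinate $\frac12\int X^2dt$ would separate the classes perfectly. Any fixed amount of baseline wander raises the required order to $T^{1/3+o(1)}$.

## 5 Discussion

**Signature Order Selection.** When $k\ge3$, the length of the record sets a floor on the useful order. The floor concerns the population risk, so it cannot be lowered by more subjects, by rescaling the features, or by changing the penalty on the coefficients. A full truncated signature then needs $\exp(T^{\alpha+o(1)})$ coordinates. In the setting of Theorem 3.5, windows at fixed order need only $T^{2\alpha+o(1)}$. This agrees with the empirical findings of Fermanian (2021).

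**Limitations and Future Work.** For finite $k\ge3$, a factor $\log^3T$ separates the two bounds of Theorem 3.3. The exact exponents require independent strides with nondegenerate displacement. Dependent strides and exactly closed cycles are covered only by Theorem 3.2. Our lower bounds concern the logistic risk of linear scores. They do not cover nonlinear functions of the truncated signature, or the misclassification rate of scores with large logistic risk. The upper bounds are population statements and give no sample size for estimation.

## Appendix A. Proof of Theorem 3.1

Write $A=A_0$. Let $S_j$ be the signature of the $j$th stride, and $S_{[N]}=S_1\cdots S_N$. Since $A_y-1$ has weight two,
$$\|A_y\|_\rho\le e^{C\rho^2}\quad(\rho\le1),\qquad \|A_y^{-1}\|_\rho\le e^{C\rho^2}\quad(\rho\le c). \tag{4}$$
If $w$ has weight $r$, then $(S^w)^2$ is a sum of at most $4^r$ coordinates of weight $2r$. Taking $\rho=N^{-1/2}$ in (4) gives
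$$\mathbb E_y|S^w_{[N]}|^2\le C(4N)^r. \tag{5}$$
This is the usual shuffle argument for moments; compare Abi Jaber et al. (2026, Proposition 2.6).

**Lemma A.1 (Insertion Inequality).** *There is a constant $\Gamma$ with the following property. Let $f=\langle\beta,S_{[N]}\rangle$ have order $p$, and let $R\ge\Gamma^2p^2$. Let $\Phi$ be a bounded complex function of the $N$ strides that ignores at least $R$ of them. Let $c_0,\dots,c_N$ be series of duration zero. Then for every $J\ge1$, with $\rho=\Gamma p/\sqrt{JR}$,*
$$\big|\big\langle\beta,\mathbb E_0[\Phi\,c_0S_1c_1\cdots S_Nc_N]\big\rangle\big|\le e^J\,\|\Phi\|_\infty\,\mathbb E_0|f|\,\prod_{i=0}^N\|c_i\|_\rho. \tag{6}$$

*Proof.* Round $R$ up to an integer, and fix a set $\mathcal I$ of $R$ ignored strides. By homogeneity, assume $\|\Phi\|_\infty\le1$ and $\mathbb E_0|f|\le1$. Put
$$B_0=A-1,\qquad B_a=\mathbb E_0[\xi^aS_1]\quad(1\le a<d),$$
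where $\xi^a$ is the $a$th coordinate of $\xi$. By our normalization, $B_a=e_a+h_a$ for all $0\le a<d$, where $h_a$ contains only words of length at least two.

**Step 1: Paying for insertions by deletions.** Let $\mathbf c=(c_0,\dots,c_N)$ be any tuple of series. For $D\subset\mathcal I$, let $F_D(\mathbf c)$ be the bracket in (6) with $S_i$ replaced by $1$ for $i\in D$. Let $F(u;\mathbf c)$ be its average over all $D$ of size $u$.

For $i\in\mathcal I$, the factor $S_i$ may be replaced by its mean $A$. Writing $1=A-B_0$ at the deleted positions and expanding, we get
$$F(u;\mathbf c)=\sum_{I\subset\mathcal I}\binom u{|I|}\binom R{|I|}^{-1}F^I(\mathbf c),$$
where $F^I$ has $-B_0$ in place of $S_i$ for $i\in I$. Since $B_0$ has no constant term,
$$F(u;\mathbf c)=\sum_{j\le p}u^jF_j(\mathbf c),$$
where $F_j$ is multilinear and vanishes on tuples of words of total length greater than $p-j$.

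Let $\partial$ act on $c_0\otimes\dots\otimes c_N$ by the Leibniz rule, and define
$$G=\sum_{j\le p}F_j\circ\partial^j.$$
Then $G$ is multilinear and vanishes on tuples of words of total length greater than $p$. If each $c_i$ has duration $u_i$, then $G(\mathbf c)=F(\sum_iu_i;\mathbf c)$. In particular, the left side of (6) is $|G(\mathbf c)|$.

Call a series *admissible of duration $u$* if it equals $\mathbb E_0[\phi S_{[u]}]$ with $|\phi|\le1$. Products of admissible series are admissible. Suppose the $c_i$ are admissible, with total duration $u\le R$. For $|D|=u$, we have inserted $u$ strides and deleted $u$. So $F_D(\mathbf c)$ is the expectation of $f$, on exactly $N$ independent strides, times a weight of modulus at most one. Hence
$$|G(\mathbf c)|\le1. \tag{7}$$

**Step 2: Monomials in the $B_a$.** Let $\mathbf m$ be a tuple of monomials in the $B_a$. Let $r$ be the total number of factors, with $B_0$ counted twice. If $r=0$, then (7) applies. If $r>2p$, then $G(\mathbf m)=0$.

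Otherwise put $l=\lfloor R/r\rfloor\ge R/(2r)$. For $t\in[-1,1]$, make the replacements
$$B_0\mapsto(1+t^2B_0)^l-1,\qquad B_a\mapsto(1+t^2B_0+itl^{-1/2}B_a)^l-1\quad(a\ge1).$$
Let $Q(t)$ be the resulting value of $G$. It is a polynomial of degree at most $2p$, and its coefficient of $t^r$ has modulus $l^{r/2}|G(\mathbf m)|$.

We have
$$1+t^2B_0+itl^{-1/2}B_a=(1-t^2)+\mathbb E_0\big[(t^2+itl^{-1/2}\xi^a)S_1\big],$$
and
$$|t^2+itl^{-1/2}\xi^a|\le\sqrt{t^4+t^2C_X^2/l}\le t^2+C_X^2/(2l).$$
Each replaced factor is thus a combination of admissible series of duration at most $l$. The absolute values of its coefficients sum to at most $1+e^{C_X^2/2}$. There are at most $r$ factors and $rl\le R$, so (7) gives $|Q|\le C^r$ on $[-1,1]$.

By Bernstein's bound for a polynomial outside an interval, for complex $t$,
$$|Q(t)|\le C^r\big(|t|+\sqrt{1+|t|^2}\big)^{2p}\le C^re^{2p|t|}.$$
Cauchy's estimate on $|t|=r/(2p)$ now gives
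$$|G(\mathbf m)|\le\Big(\frac{C_1p}{\sqrt{rR}}\Big)^r\le e^J\rho_1^r,\qquad \rho_1=\frac{C_1p}{\sqrt{JR}}. \tag{8}$$
The last step uses $(J/r)^{r/2}\le e^J$. The constant $C_1$ does not depend on $\Gamma$.

**Step 3: Change of letters.** If $\Gamma$ is large, then $\rho_1\le C_1/\Gamma$ is small. Consider tuples $b=(b_a)$ of series without constant term, with $\|b_a\|_{\rho_1}\le2\rho_1$. On this set $\|h_a(b)\|_{\rho_1}\le C\rho_1^2$, and the map $b\mapsto(e_a-h_a(b))_a$ is a contraction. Its fixed point satisfies
$$\|b_a\|_{\rho_1}\le(C_2\rho_1)^{\operatorname{wt}(e_a)}.$$

The substitution $\Psi:e_a\mapsto b_a$ is a left inverse of the substitution $\Theta:e_a\mapsto B_a$. Since $\Theta$ is unitriangular with respect to word length, $\Psi$ is its inverse. Every series $a$ therefore equals $\Theta(\Psi a)$, and $\|\Psi a\|_{\rho_1}\le\|a\|_{C_2\rho_1}$. Expand each $c_i$ in this way and apply (8). This proves (6) once $\Gamma\ge C_1C_2$. ∎

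Now put $\kappa=U^{-1}A_1U-A$ and $\nu_j=A^j\kappa A^{-j-1}$. The $\nu_j$ are real and have duration zero. For small $\rho$ and complex $\zeta$,
$$\|\nu_j\|_\rho\le C\rho^ke^{Cj\rho^2},\qquad (A+\zeta\kappa)^N=(1+\zeta\nu_0)\cdots(1+\zeta\nu_{N-1})A^N. \tag{9}$$

**Lemma A.2 (One Block).** *Let $K\ge2$ be an integer and $0<\rho\le c/K$. There are an integer $H\asymp\rho^{-2}$, a number $\epsilon\le CK^kH\rho^k$, and a real function $\phi$ of $H$ strides with the following properties. The function $\phi$ ignores $H/K^2$ strides, and $|\phi|\le\epsilon$. For every complex $\zeta$,*
$$(A+\zeta\kappa)^H=\mathbb E_0[(1+\zeta\phi)S_{[H]}]+r_\zeta A^H,$$
*where $r_\zeta$ has duration zero and, with $v=|\zeta|\epsilon$,*
$$\|r_\zeta\|_\rho\le C2^{-K}v+e^v-1-v.$$

*Proof.* Set
$$H_1=\lfloor(8dK\rho)^{-2}\rfloor,\qquad H=K^2H_1,\qquad H_0=H-H_1,\qquad\Delta=\sum_{j<H}\nu_j.$$
The term $\nu_jA^{H_0}$ equals $A^j\nu_0A^{H_0-j}$ if $j\le H_0$, and $A^{H_0}\nu_{j-H_0}$ otherwise. In both cases it is a single insertion into $H_0$ strides.

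Apply Lemma A.1 at order $K$, with $N=R=H_0$, $\Phi=1$ and $J=1$. Its radius $\rho'=\Gamma K/\sqrt{H_0}$ satisfies $\rho'\le CK\rho$ and $H_1\rho'^2\le2\Gamma^2$. By (9), every $\beta'$ of order $K$ satisfies
$$|\langle\beta',\Delta A^{H_0}\rangle|\le\epsilon\,\mathbb E_0|\langle\beta',S_{[H_0]}\rangle|,\qquad\epsilon=CK^kH\rho^k.$$
Enlarge $C$ so that also $\sum_{j<H}\|\nu_j\|_{2\rho}\le\epsilon$.

The Hahn–Banach theorem gives a real function $\phi$ of the first $H_0$ strides, with $|\phi|\le\epsilon$, such that $\mathbb E_0[\phi S_{[H_0]}]$ agrees with $\Delta A^{H_0}$ on words of length at most $K$. Hence
$$\Delta'=\Delta-\mathbb E_0[\phi S_{[H_0]}]A^{-H_0}$$
has duration zero and weight greater than $K$.

There are at most $d^r$ words of weight $r$, so (5) gives
$$\mathbb E_0\|S_{[H_0]}\|_{2\rho}\le C\sum_{r\ge0}(4d\rho\sqrt H)^r\le C.$$
Therefore $\|\Delta'\|_\rho\le2^{-K}\|\Delta'\|_{2\rho}\le C2^{-K}\epsilon$. The lemma follows with
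$$r_\zeta=\zeta\Delta'+\prod_{j<H}(1+\zeta\nu_j)-1-\zeta\Delta.\qquad∎$$

*Proof of Theorem 3.1.* Assume $\mathbb E_0|f|\le1$, and define the polynomial
$$g(\zeta)=\langle\beta,U(A+\zeta\kappa)^TU^{-1}\rangle.$$
Then $g(1)=\mathbb E_1f$.

**Step 1: The imaginary axis.** Fix $J\ge1$, and put
$$K=\lceil\log_2T\rceil,\qquad R=T/K^2,\qquad\rho=\Gamma p/\sqrt{JR}.$$
Since $\sigma\le1$, we have $(pK^2/\sqrt T)^{k-1}\le CT^{-1/2}$. For large $T$, uniformly in $J$, both lemmas therefore apply and $\|U^{\pm1}\|_\rho\le2$.

Split the record into $M=\lfloor T/H\rfloor$ blocks and a remainder; $M=0$ is allowed. Use Lemma A.2 on each block and (9) on the remainder, and expand the product over blocks. Every term has the form (6). Its weight $\Phi$ ignores a fraction at least $K^{-2}$ of each block and all of the remainder, so it ignores at least $R$ strides.

Take $\zeta=i\tau$ with $\tau$ real. Because $\phi$ is real, $|1+i\tau\phi|\le\sqrt{1+v^2}$. Summing (6) over the terms gives
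$$|g(i\tau)|\le4e^J\Big(\sqrt{1+v^2}+\frac{Cv}T+e^v-1-v\Big)^M\exp\big(C|\tau|(T-MH)\rho^k\big).$$
Since $e^v-v\le e^{v^2}$, the large bracket is at most $\exp(2v^2+C/T^2)$. Also,
$$Mv^2\le C\tau^2K^{2k}T\rho^{2k-2}\le C\sigma^2\tau^2J^{1-k}.$$
As $(T-MH)^2\le TH$, the last exponent is at most $C(1+\sigma^2\tau^2J^{1-k})$. Thus
$$\log|g(i\tau)|\le C(J+\sigma^2\tau^2J^{1-k})\qquad\text{for every }J\ge1.$$
Choosing $J=\max\{1,|\sigma\tau|^{2/k}\}$ yields
$$\log|g(i\tau)|\le C_3(1+|\sigma\tau|^{2/k}).$$

**Step 2: The real axis.** On the right half-plane, $\operatorname{Re}\zeta^{2/k}\ge\frac12|\zeta|^{2/k}$, because $k\ge3$. The function
$$g(\zeta)\exp\big(-2C_3(\sigma\zeta)^{2/k}\big)$$
tends to zero at infinity there, and is bounded by $e^{C_3}$ on the imaginary axis. By the maximum principle, it is bounded by $e^{C_3}$ on the half-plane. The same argument applies to $g(-\zeta)$.

Hence $|g|\le C$ on the disc $|\zeta|\le1/\sigma$. The Schwarz lemma gives $|g(1)-g(0)|\le C\sigma$.

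**Step 3: The ends of the record.** We have
$$UA^TU^{-1}-A^T=(U-1)A^TU^{-1}+A^T(U^{-1}-1).$$
For $p\le c\sqrt T$, Lemma A.1 with $R=T$ and $J=1$ gives
$$|\langle\beta,UA^TU^{-1}\rangle-\mathbb E_0f|\le CpT^{-1/2}\,\mathbb E_0|f|. \tag{10}$$
The left side is $|g(0)-\mathbb E_0f|$, which vanishes if $U=1$. ∎

## Appendix B. Proof of Theorem 3.2

We first relate class means to the logistic risk.

**Lemma B.1.** *Assume (A.1) and (A.2).*

*(a) Let $\mathcal F$ be a linear space of bounded functionals of $X$ that contains the constants. Suppose $|\mathbb E_1f-\mathbb E_0f|\le\varepsilon\,\mathbb E_0|f|$ on $\mathcal F$, where $\varepsilon\le c$. Then every score $\eta=f+z^\top\gamma$ with $f\in\mathcal F$ satisfies*
$$\mathcal R(\eta)\ge L(0)+c\,\mathbb E\min\{|\eta-\eta_0|^2,|\eta-\eta_0|\}-C\varepsilon^2.$$

*(b) Suppose $f$ has variance at most one in each class, and its class means differ by $2s>0$. Then some affine function of $f$ has risk at most $e^{-s/2}+4/s^2+2/s$.*

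*Proof.* (a) Write $\delta=\eta-\eta_0=f'+z^\top\gamma'$ with $f'\in\mathcal F$. Let $r=(1+e^{-\eta_0})^{-1}-y$. Since $\eta_0$ is bounded,
$$\mathcal R(\eta)\ge L(0)+\mathbb E[r\delta]+c'\,\mathbb E\min\{\delta^2,|\delta|\}.$$
Optimality of $\eta_0$ gives $\mathbb Er=0$ and $\mathbb E[rz]=0$. By conditional independence,
$$\mathbb E[r\delta]=\mathbb E[r\mathbf 1_{\{y=0\}}]\,(\mathbb E_0f'-\mathbb E_1f').$$
Apply the hypothesis to $\mathbb E_0[\delta\mid X]$, which differs from $f'$ by a constant. This gives $|\mathbb E[r\delta]|\le\varepsilon\,\mathbb E|\delta|$. Finally, for $\varepsilon\le c'/2$ and $u\ge0$,
$$\varepsilon u\le\tfrac{c'}2\min\{u^2,u\}+\varepsilon^2/(2c').$$

(b) Center $f$ at the midpoint of the class means and choose its sign. The loss in either class is then $\log(1+e^{-s-Z})$, where $\mathbb E_yZ^2\le1$. This is at most $e^{-s/2}$ when $|Z|\le s/2$, and at most $1+|Z|$ otherwise. Chebyshev's inequality finishes the proof. ∎

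*Proof of part 1.* For rational $b>0$, put
$$\psi_b(t)=\Big(\frac{\sin(b\sqrt t)}{b\sqrt t}\Big)^4.$$
Let $\mathcal P$ be the countable set of finite nonempty products of these functions. By the Stone–Weierstrass theorem, its span is dense in $C_0[0,\infty)$.

By (A.1), the variables $Z_{\psi,a}=\int_0^\infty\psi\,dX^a$, $\psi\in\mathcal P$, are bounded. They also determine $X$. Indeed, if they agree for $X$ and $X'$, the finite measure $\psi_1\,d(X-X')$ annihilates $\mathcal P$ and so vanishes. The paths are continuous and $\psi_1$ has countably many zeros, so $X=X'$.

A countable separating family of Borel functions on a Polish space generates its Borel $\sigma$-field. By martingale convergence and the Weierstrass theorem, polynomials in the $Z_{\psi,a}$ are therefore dense in $L^1$ of the law of $X$.

Now put $l=\lceil b\sqrt T\rceil$ and $t=T\sin^2\vartheta$. The function
$$\psi_{b,T}(t)=\Big(\frac{\sin l\vartheta}{l\sin\vartheta}\Big)^4$$
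is a polynomial in $t$ of degree $2l-2$. It is bounded by $\min\{1,(b^2t)^{-2}\}$ on $[0,T]$, and it converges pointwise to $\psi_b$. Moreover, $\int_0^Tt^j\,dX^a$ has order $j+1$. By dominated convergence and the shuffle identity, each fixed polynomial in the $Z_{\psi,a}$ is an $L^1$ limit of functionals of order $O(\sqrt T)$.

The loss is $1$-Lipschitz, so $\limsup L_T(p)\le\mathcal R^*_\infty$, the oracle risk for the infinite record. Since $\mathcal R^*_\infty\le\mathcal R_T^*\le L_T(p)$, part 1 follows. ∎

*Proof of part 2.* Take $d=2$, equal class probabilities, no scalar covariates, and a random sign $\xi$. The stride is $\xi\max\{2t-1,0\}$ in class $0$ and $\xi\min\{2t,1\}$ in class $1$. The value $X(1/2)$ determines the class, so $\mathcal R_T^*=0$.

With $V=\exp(e_0/2)$, we have $A_1=V^{-1}A_0V$. Define $A_0^u$ by the binomial series. The identity $\partial A_0^u=uA_0^u$ holds for positive integers $u$. Each coefficient is a polynomial in $u$, so it holds for all $u$.

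Hence $U=V^{-1}A_0^{1/2}$ belongs to $\mathcal U$, and $A_1=UA_0U^{-1}$. Inequality (10) and Lemma B.1(a) give $L_T(p)\ge\log2-Cp^2/T$ for $p\le c\sqrt T$. ∎

## Appendix C. Proof of Theorem 3.3

Let $\Lambda=e_0+\sum_{a,b\ge1}A_{ab}\,e_ae_b$ be the part of $A$ of weight two. The elements $\Lambda,e_1,\dots,e_{d-1}$ freely generate the algebra of noncommutative polynomials. Every polynomial is thus uniquely a combination of monomials
$$\Lambda^{i_0}e_{a_1}\Lambda^{i_1}\cdots e_{a_m}\Lambda^{i_m},\qquad a_1,\dots,a_m\ge1.$$
For fixed $\mathbf a=(a_1,\dots,a_m)$, collect these terms and replace each monomial by $\lambda_0^{i_0}\cdots\lambda_m^{i_m}$. We call the resulting polynomial the *symbol* $Q_{\mathbf a}(\lambda_0,\dots,\lambda_m)$.

On symbols, $\partial$ acts as $\sum_i\partial/\partial\lambda_i$. The commutator $[\Lambda,\cdot]$ acts as multiplication by $\lambda_0-\lambda_m$.

**Lemma C.1 (Computing the Index).** *Let $U\in\mathcal U$. Suppose $\kappa=U^{-1}A_1U-A$ has finite weight $j$, and let $\kappa_j$ be its part of that weight. Then $j$ is the separation index if and only if some symbol of $\kappa_j$ is not identically zero on $\{\lambda_0=\lambda_m=0\}$. Such a symbol has $m\ge2$.*

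*Proof.* We have $j\ge2$. From $\partial\kappa=\kappa$ we get $\partial\kappa_j=0$. The symbols of $\kappa_j$ are thus invariant under a common translation of their variables. The symbol with $m=0$ is then constant, and it vanishes because $j>0$. A symbol with $m=1$ vanishes at the origin because $j>1$.

For $V\in\mathcal U$,
$$V^{-1}(A+\kappa)V-A=V^{-1}\big([A,V]+\kappa V\big). \tag{11}$$

Suppose all symbols vanish on $\{\lambda_0=\lambda_m=0\}$. By translation invariance they are divisible by $\lambda_0-\lambda_m$, with translation-invariant quotients. So $\kappa_j=[\Lambda,b]$ for a homogeneous polynomial $b$ with $\partial b=0$ and no constant term. For $V=1-b$, the weight of (11) exceeds $j$.

Conversely, suppose the weight of (11) exceeds $j$. Let $b\ne0$ be the lowest-weight part of $V-1$. Since $\partial b=0$, its symbol with $m=0$ vanishes, and so $[\Lambda,b]\ne0$. This is the lowest-weight part of $[A,V]$, and it must cancel $\kappa_j$. All symbols of $\kappa_j$ then vanish on $\{\lambda_0=\lambda_m\}$. ∎

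**Lemma C.2 (A Separating Statistic).** *Let the index $k$ be finite and attained by $U$. For $h\ge C$ and $N\ge1$, there is a function $F$ of $N$ strides such that*
$$\operatorname{Var}_yF\le CN/h,\qquad|\mathbb E_1F-\mathbb E_0F|\ge cNh^{-k/2}-Ch^{-1/2}.$$
*The last term can be omitted if $U=1$. For every $T\ge\max\{N,2\}$, the function $F$ is uniformly within $1/T$ of a functional of order at most*
$$C_4\big(\sqrt{(N/h)\log T}+\log T\big).$$

*Proof.* **Step 1: Construction.** By Lemma C.1, choose a symbol of $\kappa_k$ and a point $\lambda$ with
$$\lambda_0=\lambda_m=0,\qquad\lambda_1,\dots,\lambda_{m-1}<0,\qquad Q_{\mathbf a}(\lambda)\ne0.$$
Let $E_{ij}$ be the matrix units indexed by $0,\dots,m$. Define a representation by upper triangular matrices through
$$\pi(\Lambda)=\operatorname{diag}(\lambda),\qquad\pi(e_b)=\sum_{i:\,a_i=b}E_{i-1,i}\quad(b\ge1).$$
Then $\pi(\kappa_k)_{0m}=Q_{\mathbf a}(\lambda)$. Put $\pi_h(w)=h^{-\operatorname{wt}(w)/2}\pi(w)$. For large $h$, this extends multiplicatively to all series used below. Set
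$$M_s=\pi_h(S_s),\qquad Y_t=M_1\cdots M_t,\qquad F=(Y_N)_{0m}.$$

The diagonal entries of $M_s$ are $e^{\lambda_i/h}$, and its other entries are $O(h^{-1/2})$. Call an entry above the diagonal *inner* unless it is the corner $(0,m)$. The inner entries of $\pi_h(A_0)$, $\pi_h(A_1)$ and $\pi_h(A+\kappa)$ are $O(h^{-3/2})$. Indeed, these series have no part of weight one, and their part of weight two is $\Lambda$ or $\Lambda+\kappa_2$. If $\kappa_2\ne0$, then $k=m=2$, and $\pi(\kappa_2)$ is supported on the corner.

**Step 2: Variance.** We have $(Y_t)_{00}=1$. For $0<i<m$,
$$(Y_t)_{0i}=\sum_{s\le t}e^{\lambda_i(t-s)/h}\sum_{j<i}(Y_{s-1})_{0j}(M_s)_{ji}.$$
Split $M_s$ into its mean and its centered part, and use induction on $i$. The centered parts give orthogonal terms with total second moment $O(h\cdot h^{-1})$. The means contribute $O(h\cdot h^{-3/2})$ in $L^2$. Thus $\mathbb E_y(Y_t)_{0i}^2\le C$ for $i<m$, uniformly in $t$. By the symmetric argument, $\mathbb E_y(Y_t)_{jm}^2\le C$ for $j>0$.

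Resampling stride $s$ changes $F$ by
$$\sum_{i<j}(Y_{s-1})_{0i}\,(M_s-M_s')_{ij}\,(M_{s+1}\cdots M_N)_{jm}.$$
The three factors are independent, so this has second moment $O(1/h)$. The Efron–Stein inequality gives the variance bound.

**Step 3: Mean.** Put $P=\pi_h(A)$ and $P'=\pi_h(A+\kappa)$. The relations $\partial\kappa=\kappa$ and $\partial U=0$ show that neither $\kappa$ nor $U-1$ contains a power of $e_0$. Hence $P'-P$ and $\pi_h(U)-I$ are strictly upper triangular. Moreover,
$$P'-P=h^{-k/2}\big(\pi(\kappa_k)+O(h^{-1/2})\big),\qquad\pi_h(U)^{\pm1}=I+O(h^{-1/2}).$$

The inner entries of all powers of $P$ and $P'$ are $O(h^{-1/2})$. To see this, expand such an entry over increasing chains of indices. A chain with $r$ jumps has at least $r$ indices with $\lambda_i<0$. Summing over the times spent at them gives $O(h^r)$, and the jumps give $O(h^{-3r/2})$.

Consequently,
$$(P'^N-P^N)_{0m}=\sum_{t<N}\big(P'^t(P'-P)P^{N-1-t}\big)_{0m}=Nh^{-k/2}\big(Q_{\mathbf a}(\lambda)+O(h^{-1/2})\big).$$
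Finally, $\mathbb E_0F=(P^N)_{0m}$, while
$$\mathbb E_1F=\big(\pi_h(U)P'^N\pi_h(U)^{-1}\big)_{0m}=(P'^N)_{0m}+O(h^{-1/2}).$$

**Step 4: Truncation.** The matrix $Y_N$ is the terminal value of the solution of $dY=Y\sum_b\pi_h(e_b)\,d\widetilde X^b$. Apply variation of constants around the diagonal part. This writes $F$ as a finite sum, with bounded coefficients, of integrals
$$\int_{0<t_1<\dots<t_r<N}\ \prod_{l=1}^{r-1}e^{\lambda_{i_l}(t_{l+1}-t_l)/h}\;d\widetilde X^{b_1}_{t_1}\cdots d\widetilde X^{b_r}_{t_r},\qquad r\le m.$$

On $[0,B]$, the function $e^{-u}$ is uniformly within $\delta$ of a polynomial of degree $O(\sqrt{B\log(1/\delta)}+\log(1/\delta))$ (Sachdeva and Vishnoi, 2014, Theorem 4.1). Replace each exponential in this way, with $B=CN/h$ and $\delta=cT^{-m-1}$. The total error is at most $C\delta N^m\le1/T$.

A factor $(t_{l+1}-t_l)^j/j!$ inserts $j$ time letters between $b_l$ and $b_{l+1}$. The result is therefore a functional of the stated order. ∎

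*Proof of Theorem 3.3.* Let $k<\infty$. In Lemma C.2 take $N=T$ and $h=T^{1/(k-1)}/\omega$. Here $\omega\le\log T$ tends to infinity so slowly that $T^\alpha\sqrt{\omega\log T}=o(p)$.

Since $T/h=T^{2\alpha}\omega$, the truncated statistic eventually has order at most $p$. Its standard deviations are $O(\sqrt{T/h})$. The difference of its class means, divided by $\sqrt{T/h}$, is at least $c\,\omega^{(k-1)/2}-o(1)$. Lemma B.1(b) proves part 1.

For $k=\infty$, count the strides that fall in a set to which $\mu_0$ and $\mu_1$ give different probabilities. Lemma B.1(b) shows that $\mathcal R_T^*\to0$, and Theorem 3.2 gives part 1.

In part 2 we have $\sigma\to0$, because $(2k-1)/(k-1)\le5/2$. Also $p/\sqrt T\to0$. Theorem 3.1 and Lemma B.1(a) give both conclusions. For part 3, apply the same argument with a finite integer $k$ so large that $(k-2)/(2k-2)>1/2-\delta$. ∎

## Appendix D. Proof of Theorem 3.5

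*Proof of part 1.* By passing to subsequences, it suffices to treat two cases.

Suppose $p\ge2C_4\log T$. Take $h=T^{1/(k-1)}/\log T$, and sum the truncated statistic of Lemma C.2 over the windows. Its order is at most
$$C_4\big(T^\alpha W^{-1/2}\log T+\log T\big),$$
which is eventually at most $p$. The sum has variance $O(T/h)$, and its class means differ by at least $cTh^{-k/2}-2$. Lemma B.1(b) applies as before.

Suppose instead $k\le p<2C_4\log T$. Then $W/T^{2\alpha}\to\infty$. Choose a word $w$ of weight $k$ whose coefficient in $\kappa=A_1-A_0$ is nonzero. It has length at most $p$, and $(A_1^N-A_0^N)_w=N\kappa_w$.

Sum $S^w$ over the windows. The class means of the sum differ by $T|\kappa_w|$, and by (5) its variance is at most $CWN^k$. The squared ratio of mean difference to standard deviation is at least $cW^{k-1}T^{2-k}$, which tends to infinity. Lemma B.1(b) applies again. ∎

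*Proof of part 2.* The hypothesis forces $N\to\infty$. Put $\sigma_N=(\log N)^{2k-1}p^{k-1}N^{1-k/2}$. Then
$$\sqrt W\,\sigma_N\le(\log T)^{2k-1}(p\sqrt W)^{k-1}T^{1-k/2}\longrightarrow0.$$
Write $f=\sum_jf_j$, where $f_j$ has order $p$ on window $j$. Put $Z_j=f_j-\mathbb E_0f_j$. These variables are independent and centered in class $0$.

Apply Theorem 3.1 with $U=1$ on each window, followed by the Cauchy–Schwarz and Marcinkiewicz–Zygmund inequalities:
$$|\mathbb E_1f-\mathbb E_0f|\le C\sigma_N\sum_j\mathbb E_0|Z_j|\le C\sigma_N\sqrt W\,\mathbb E_0\Big(\sum_jZ_j^2\Big)^{1/2}\le C\sigma_N\sqrt W\,\mathbb E_0\Big|\sum_jZ_j\Big|.$$
The last expectation is at most $2\,\mathbb E_0|f|$. Lemma B.1(a) completes the proof. ∎
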